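# Minimax Estimation of the Copula Parameter in Quantile Regression with Censored Selection and Many Controls

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how much sparsity is needed to estimate the copula parameter in the quantile selection model of Zhang, Chen and Feng (2025). The selection and outcome equations have $s^\gamma$ and $s^b$ active controls among $p$. We assume sub-Gaussian controls, a well-conditioned uncensored design, one uncensored quantile level, and smooth conditional quantiles. For smooth copula families identified on a finite grid, a debiased estimator is root-$n$ normal when $\max(s^\gamma,s^b)\log(pn)=o(\sqrt n)$, with no minimal signal condition. For the Frank copula away from independence, only one designated equation has to be this sparse. The other may have $n^{1-1/K}/\log(pn)$ active controls if the quantiles have $K\ge2$ derivatives. In that range, and for $\max(s^\gamma,s^b)^{2+\nu}\le p\le\exp(n^{1/4})$ with $\nu>0$, we prove matching lower bounds. The minimax rate is $n^{-1/2}+\min(s^\gamma,s^b)\log(pn)/n$ for the Frank copula away from independence, and $n^{-1/2}+\max(s^\gamma,s^b)\log(pn)/n$ for the Gaussian copula.

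**Keywords:** selection, quantile regression, censoring, copula, minimax rate

**JEL Codes:** C14, C31, C34

# 1 Introduction

Wages are recorded only for people who work, and hours are censored at zero. In a quantile selection model, a copula parameter $\rho_0$ describes the dependence between the unobserved ranks in the two equations. Every selection-corrected wage quantile depends on it.

Zhang, Chen and Feng (2025), hereafter ZCF, study this model with many controls. They fit both equations by thresholded $\ell_1$-penalized quantile regression and estimate $\rho_0$ by nonlinear least squares. Their Theorem 3.4 asserts root-$n$ normality, in a setup that allows sparsity of order $n/\log(pn)$. That theorem leaves the high-dimensional question open. Its conditions $\|X\|\le C_X$ and $Ex_j^2=1$ together force $p\le C_X^2$. Its proof does not account for first-stage error, and the support recovery behind the thresholding requires a minimal signal.

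We give three results for sub-Gaussian controls, under the conditions of Sections 2 and 3. First, a one-step correction gives root-$n$ normality when both equations have $o(\sqrt n/\log(pn))$ active controls. Second, under a rank condition on the copula, the same conclusion holds when just one equation is this sparse. We verify the condition at every order for the Frank copula with nonzero parameter, the family used in ZCF's application. With smooth enough quantiles and polynomial $p$, sparsities $n^{0.49}$ and $n^{0.99}$ are allowed, in either order. This is well outside the product condition $s^\gamma s^b\log^2(pn)=o(n)$ of doubly robust estimation. Third, for $p$ in the range stated in the abstract, the rates cannot be improved. The Frank copula needs one very sparse equation, and the Gaussian copula needs two.

The construction uses the fact that a fitted quantile is a true quantile at a slightly wrong level. The conditional mean of a finite table of indicators is therefore a known function of $\rho_0$ and the level errors. We project out the first $K$ powers of the level errors of the denser equation. Their interactions with the errors of the sparser equation are then removed by a finite chain of balancing weights.

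### 1.1 Literature review

The model builds on Arellano and Bonhomme (2017). Chen, Liu, Zhang and Zhou (2024) treat censored selection in fixed dimension. Our preliminary steps are those of ZCF, which combine Chen (2018) with Belloni and Chernozhukov (2011). With many controls, Hong (2023) debiases a censored quantile coefficient without selection, and Korobka and Semenova (2026) study bounds under selection. Zhao, Gijbels and Van Keilegom (2022) estimate copulas from regression residuals, and Petersen and Hansen (2021) use quantile regression ranks to test conditional independence. To our knowledge, no minimax rate was known for the present problem.

Our first result follows the orthogonal score and cross-fitting principles of Chernozhukov et al. (2018). Projecting out higher derivatives is the idea of Waterman and Lindsay (1996), developed by Bonhomme, Jochmans and Weidner (2024). Mackey, Syrgkanis and Zadik (2018) and Jin, Mackey and Syrgkanis (2025) found that Gaussian noise blocks higher-order orthogonality in the partially linear model. Here non-Gaussianity helps in only one equation, because our lower bound applies to every smooth positive copula density.

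For treatment effects, one very sparse nuisance model is known to suffice (Bradic, Wager and Zhu (2019), Liu, Wang and Wang (2023)). Each of our balancing steps is in the style of Javanmard and Montanari (2014) and Athey, Imbens and Wager (2018). Densities are estimated by quantile differences, as in Belloni, Chernozhukov and Kato (2019). The lower bounds hide weak coefficients on a random support, as in Ren, Sun, Zhang and Zhou (2015) and Cai and Guo (2017), and the Gaussian case is a direct adaptation of their argument. The non-Gaussian case needs a new matching construction, based on a small-noise expansion of the kind in Chesher (1991).

### 1.2 Plan of this paper

Section 2 defines the model and the estimator. Section 3 states the upper and lower bounds. Appendix A proves them, and Appendix B proves two supporting lemmas.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_1,\|\cdot\|_\infty,\|\cdot\|_0$ as usual. The norm $\|f\|_{(q)}$ is the $L^q$ norm over a new observation, with estimates held fixed. For integers $s^\gamma,s^b\ge1$, let

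$$\lambda_n=\sqrt{\log(pn)/n},\qquad \underline r=(s^\gamma\wedge s^b)\lambda_n^2,\qquad \bar r=(s^\gamma\vee s^b)\lambda_n^2,\qquad [\delta]=(\|\delta\|^2+\lambda_n\|\delta\|_1)^{1/2}.$$

Constants $c,C$, and those implicit in $\lesssim$ and $O(\cdot)$, do not depend on $n,p,s^\gamma,s^b$. "W.p.a.1" means with probability approaching one.

# 2 The estimator

### 2.1 Quantile regression with censored selection

We observe $(X,Y_1,Y_2)$, where $X\in\mathbb R^p$ and

$$Y_1^*=X'\beta_0(U),\quad Y_2^*=X'\gamma_0(V),\quad Y_2=\max\{Y_2^*,0\},\quad Y_1=Y_1^*1\{Y_2^*>0\}.\tag{2.1}$$

Both conditional quantile functions are almost surely strictly increasing on $(0,1)$. The pair $(U,V)$ is independent of $X$. Its distribution function is a copula $C_{\rho_0}$, with $\rho_0$ in a nondegenerate compact interval $\Theta$.

Fix a compact interval $\mathcal U\subset(0,1)$. In its interior fix points $\tau_1<\dots<\tau_J$ and $v_1<\dots<v_J<\bar v$, with $J\ge2$. Put $\tau_0=1$. Define

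$$G(u,\rho)=\frac{u-C_\rho(u,v_1)}{1-v_1},\qquad M(\tau,v,\rho)=u-C_\rho(u,v)\ \text{ at }u=G^{-1}(\tau,\rho).$$

Let $b_0(\tau)=\beta_0(G^{-1}(\tau,\rho_0))$, which is ZCF's $b_0(\tau,v_1)$, and let $\tilde U=G(U,\rho_0)$. Then $Y_1^*=X'b_0(\tilde U)$ and $P(\tilde U\le\tau,V>v)=M(\tau,v,\rho_0)$. Moreover,

$$M(1,v,\rho)=1-v,\qquad M(\tau,v_1,\rho)=\tau(1-v_1).\tag{2.2}$$

For $a,d\in\mathbb R^J$, with $a_0=0$, form the vector

$$\mathbf M(\rho,a,d)=\big(M(\tau_j+a_j,v_k+d_k,\rho)\big)_{0\le j\le J,\ 1\le k\le J},\qquad \mathbf M(\rho)=\mathbf M(\rho,0,0).$$

Write $(\xi,\zeta)=(a,d)$ if $s^b<s^\gamma$, and $(\xi,\zeta)=(d,a)$ otherwise. Thus $\xi$ belongs to the sparser equation. For a fixed integer $K\ge1$, let $H_K(\rho)$ have the following columns, evaluated at $(\rho,0,0)$:

$$\partial_\rho\mathbf M,\qquad \partial_{\xi_j}\mathbf M\ \ (1\le j\le J),\qquad \partial_{\zeta_l}^m\mathbf M/m!\ \ (1\le l\le J,\ 1\le m\le K).$$

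**Assumption 1.** *(i) $C_\rho(u,v)$ is $K+1$ times continuously differentiable on $(0,1)^2\times\Theta$ and has a positive density $c_\rho$. (ii) On $\Theta$, the map $\rho\mapsto\mathbf M(\rho)$ is one-to-one and its derivative never vanishes. (iii) $H_K(\rho)$ has full column rank on $\Theta$.*

Part (ii) is a finite-grid form of ZCF's identification assumption. We parametrize the Frank family by

$$1-e^{-\rho C_\rho(u,v)}=\frac{(1-e^{-\rho u})(1-e^{-\rho v})}{1-e^{-\rho}},$$

with $\rho=0$ meaning independence.

**Lemma 2.1.** *(a) For $K=1$, parts (i) and (ii) of Assumption 1 imply (iii). (b) Parts (i) and (ii) hold on every grid for the Frank family, and for the Gaussian family with $\Theta\subset(-1,1)$. (c) For the Frank family with $0\notin\Theta$, part (iii) holds for every $K$ and every grid with $J\ge2K+4$.*

*Proof.* See Section B.1. □

### 2.2 Estimation with many controls

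Split the sample into a fixed number of equal folds, discarding any remainder. Each regression and each update below uses a new fold, whose average is written $\mathbb E_n$. With $\lambda=A\lambda_n$ for a large constant $A$, define

$$\mathrm{QR}(Y,S,R)\in\arg\min_\theta\ \mathbb E_n\big[S(X'\theta-Y)_+-RX'\theta\big]+\lambda\|\theta\|_1 .$$

For $R=\tau S$ this is weighted $\ell_1$-penalized quantile regression at level $\tau$. A program with no solution, or a ratio with zero denominator, returns zero. The constant $L>1$ below is the bound in Assumptions 2 and 3.

**Step 1: Estimation of $\gamma_0(v)$.** For a target $v\in[v_1,\bar v)$, take $\lceil4L^2\rceil$ equal steps $\bar v=v^{(0)}>v^{(1)}>\cdots$ ending at $v$. Set $\hat\gamma(v^{(i)})=\mathrm{QR}(Y_2,S,v^{(i)}S)$. Here $S=1$ for $i=0$, and $S=1\{X'\hat\gamma(v^{(i-1)})>1/(2L)\}$ afterwards. Do this for each $v_k$. With $\Lambda(y)=\min\{1,Ly_+\}$, define

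$$\omega(X)=\Lambda\big(\min_kX'\hat\gamma(v_k)\big),\qquad Z_{0k}=1\{Y_2>X'\hat\gamma(v_k)\}.$$

**Step 2: Estimation of $b_0(\tau)$.** With $S_1=\omega Z_{01}$, set

$$\hat b(\tau_j)=\mathrm{QR}(Y_1,S_1,\tau_jS_1),\qquad Z_{jk}=1\{Y_1\le X'\hat b(\tau_j)\}Z_{0k},\qquad 1\le j\le J.$$

**Step 3: Preliminary estimation of $\rho_0$.** Let $\tilde\rho$ minimize $\mathbb E_n[\omega\|Z-\mathbf M(\rho)\|^2]$ over $\Theta$. With $H^+=(H'H)^{-1}H'$, define

$$T=\omega\,H_K(\tilde\rho)^+\{Z-\mathbf M(\tilde\rho)\}.$$

Denote its first coordinate by $T_\rho$, its first $J+1$ coordinates by $T^\circ$, and the others by $T_{lm}$. For $K=1$, take a new fold $I_0$ with average $\mathbb E_0$, return $\tilde\rho+\mathbb E_0T_\rho/\mathbb E_0\omega$, and stop.

**Step 4: Refinement.** Repeat the following round $K$ times, recomputing $Z$ and $T$ after each round. Replace $\tilde\rho$ by the projection of $\tilde\rho+\mathbb E_nT_\rho/\mathbb E_n\omega$ on $\Theta$. If $s^b<s^\gamma$, also replace $\hat b(\tau)$ at the grid levels by $\mathrm{QR}(Y_1,S_1,R_\tau)$, where

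$$R_\tau=\omega\tau(1-v_1)+\sum_{m=1}^K\frac{\partial_v^mM(\tau,v_1,\tilde\rho)}{m!}\,T_{1m}.$$

Both updates use the estimates from the start of the round.

**Step 5: Balancing.** Let $\theta_0$, $\hat\theta$ and $t_1,\dots,t_J$ be the coefficient function, estimate and grid of the sparser equation. Put $h=n^{-1/(2K)}$. Estimate $\theta_0$ also at $t_j+lh$ for $1\le l<K$. For the selection equation use Step 1, and for the outcome equation use the last round of Step 4.

Choose numbers $\varpi_l$ with $\sum_{l=0}^{K-1}\varpi_lP(l)=P'(0)$ for all polynomials $P$ of degree below $K$. Let $1/\hat f_j(x)$ be the projection of $h^{-1}\sum_l\varpi_lx'\hat\theta(t_j+lh)$ on $[1/L,L]$. Define

$$\Xi(x)=\mathrm{diag}\big(1,\hat f_1(x)x',\dots,\hat f_J(x)x'\big)\in\mathbb R^{(J+1)\times(1+Jp)},\qquad \hat\Gamma=\sum_{l=1}^J\sum_{m=1}^{K-1}T_{lm}\Gamma_{lm}.$$

Here $\Gamma_{lm}$ consists of the first $J+1$ rows of $H_K^+\,\partial_{\zeta_l}^m\partial_{(\rho,\xi)}\mathbf M/m!$, evaluated at $(\tilde\rho,0,0)$.

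Take new folds $I_0,\dots,I_K$ with averages $\mathbb E_0,\dots,\mathbb E_K$. On $I_0$ set $w_i=e_1\in\mathbb R^{J+1}$, the first unit vector. For $t=1,\dots,K$ in turn, choose $(w_i)_{i\in I_t}$ to solve

$$\min\ \mathbb E_t\|w\|^2\quad\text{subject to}\quad\big\|\mathbb E_t[\omega\Xi'w]+\mathbb E_{t-1}[\Xi'\hat\Gamma'w]\big\|_\infty\le\lambda,\qquad\max_{i\in I_t}\|w_i\|_\infty\le1.\tag{2.3}$$

Return $\tilde\rho+\sum_{t=0}^K\mathbb E_t[w'T^\circ]/\mathbb E_0\omega$.

For every $K\ge1$, the estimator $\hat\rho_K$ is the average of the returned values over all cyclic relabelings of the folds.

*Remark* 2.1. The computation consists of a fixed number of linear programs, convex quadratic programs and scalar minimizations. The sparsity levels are not inputs. For $K\ge2$ one must specify which equation is sparser.

# 3 Asymptotic Results

**Assumption 2.** *The observations are i.i.d. from (2.1). Further, (i) $E\exp\{(X'\delta)^2/L^2\}\le2$ for all unit vectors $\delta$; (ii) $X'\gamma_0(\bar v)\ge0$ almost surely; (iii) the smallest eigenvalue of $E[1\{X'\gamma_0(v_1)>1/L\}XX']$ is at least $1/L$.*

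Part (i) relaxes ZCF's bound on $\|X\|$ and permits $p\gg n$. Part (ii) is what justifies starting with an ordinary quantile regression, as they do. Part (iii) strengthens their restricted population eigenvalue to a full one. No inverse design matrix is assumed sparse.

**Assumption 3.** *For $t\in\mathcal U$, $\|\gamma_0(t)\|_0\le s^\gamma$ and $\|b_0(t)\|_0\le s^b$. Each $\theta\in\{\gamma_0,b_0\}$ is $K$ times continuously differentiable on $\mathcal U$. Almost surely, $X'\theta^{(1)}(t)\ge1/L$ and $|X'\theta^{(m)}(t)|\le L$ for all $t\in\mathcal U$ and $1\le m\le K$.*

For $K=1$, the derivative bounds say that the conditional densities are bounded above and below at these quantiles. Nonzero coefficients may be arbitrarily small.

For a given copula family, let $\mathcal P_n(K)$ be the class of models satisfying Assumptions 2 and 3. The upper bounds below hold along every sequence of models in $\mathcal P_n(K)$, and hence uniformly.

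**Lemma 3.1** (Preliminary rates). *Under Assumptions 1–3 and $\bar r\to0$, Steps 1–3 give*

$$[\hat\gamma(v)-\gamma_0(v)]=O_P(\sqrt{s^\gamma}\lambda_n),\qquad [\hat b(\tau_j)-b_0(\tau_j)]+|\tilde\rho-\rho_0|=O_P(\sqrt{\bar r}).$$

*Proof.* See Section A.1. □

Let $Z^0_{jk}=1\{\tilde U\le\tau_j,V>v_k\}$ and $\omega_*=\Lambda(X'\gamma_0(v_1))$. Define

$$\varphi=e_1'H_K(\rho_0)^+\{Z^0-\mathbf M(\rho_0)\},\qquad\sigma_K^2(\rho_0)=E\varphi^2,\qquad\Sigma_K=\sigma_K^2(\rho_0)\frac{E\omega_*^2}{(E\omega_*)^2}.$$

The function $\sigma_K^2(\cdot)$ is known. We estimate $\Sigma_K$ by $\hat\Sigma_K=\sigma_K^2(\tilde\rho)\,\mathbb E_0\omega^2/(\mathbb E_0\omega)^2$.

**Theorem 3.1** (Two sparse equations). *Under Assumptions 1–3 with $K=1$, and $\bar r\to0$,*

$$\hat\rho_1-\rho_0=\frac1n\sum_{i=1}^n\frac{\omega_{*i}\varphi_i}{E\omega_*}+O_P(\bar r)+o_P(n^{-1/2}).$$

*If $\sqrt n\,\bar r\to0$, then $\sqrt n(\hat\rho_1-\rho_0)/\hat\Sigma_1^{1/2}\to^dN(0,1)$.*

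*Proof.* See Section A.2. □

The main theorem replaces the larger sparsity by the smaller one.

**Theorem 3.2** (One sparse equation). *Let Assumptions 1–3 hold with $K\ge2$, and let $(s^\gamma\vee s^b)\log(pn)\le n^{1-1/K}$. Then*

$$\hat\rho_K-\rho_0=\frac1n\sum_{i=1}^n\frac{\omega_{*i}\varphi_i}{E\omega_*}+O_P(\underline r)+o_P(n^{-1/2}).$$

*If $(s^\gamma\wedge s^b)\log(pn)=o(\sqrt n)$, then $\sqrt n(\hat\rho_K-\rho_0)/\hat\Sigma_K^{1/2}\to^dN(0,1)$.*

*Proof.* See Section A.3. □

**Theorem 3.3** (Lower bounds). *Fix $K\ge1$ and $\nu>0$, and let $L$ be a large enough constant. Consider either of two cases:*

*(a) $c_\rho(u,v)$ is positive and infinitely differentiable on $[0,1]^2\times\Theta$, and $s=s^\gamma\wedge s^b$;*

*(b) the copula is Gaussian, $\Theta\subset(-1,1)$, and $s=s^\gamma\vee s^b$.*

*Put $r=s\lambda_n^2$. If $s^{2+\nu}\le p\le\exp(n^{1/4})$ and $r\le n^{-\nu}$, then for some $c>0$,*

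$$\liminf_{n\to\infty}\ \inf_{\check\rho}\ \sup_{\mathcal P_n(K)}P\big\{|\check\rho-\rho_0|\ge c(n^{-1/2}+r)\big\}\ge\tfrac14 .$$

*This holds even for estimators $\check\rho$ that observe $(Y_1^*,Y_2^*)$.*

*Proof.* See Section A.4. □

The Frank density satisfies (a). Combining the three theorems with Lemma 2.1 gives the minimax rates in probability.

**Corollary 3.1.** *Fix $K\ge2$, $\nu>0$ and a large $L$. Suppose $\bar r\le n^{-1/K}$ and $(s^\gamma\vee s^b)^{2+\nu}\le p\le\exp(n^{1/4})$. The minimax rate for $\rho_0$ over $\mathcal P_n(K)$ is*

$$\frac1{\sqrt n}+\frac{(s^\gamma\wedge s^b)\log(pn)}n\quad\text{for the Frank copula with }0\notin\Theta,$$

$$\frac1{\sqrt n}+\frac{(s^\gamma\vee s^b)\log(pn)}n\quad\text{for the Gaussian copula with }\Theta\subset(-1,1).$$

*Remark* 3.1. In particular, for either family and sub-Gaussian controls, no estimator is uniformly root-$n$ consistent over the whole sparsity range of ZCF's setup.

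*Remark* 3.2. If $0\in\Theta$, Theorems 3.1 and 3.3 still cover the Frank family, and their rates match when $s^\gamma\asymp s^b$. We do not determine the rate near independence for unequal sparsities. We also make no efficiency claim: $\Sigma_K$ may be large when $K$ is large or $\rho_0$ is near zero.

# Conclusions

Under the stated design and smoothness conditions, the sparsity needed for root-$n$ estimation of the selection parameter depends on the copula. The Gaussian copula requires both equations to have $O(\sqrt n/\log(pn))$ active controls. Away from independence, the Frank copula requires this of one equation, and allows the other $n^{1-1/K}/\log(pn)$ active controls. Estimators built from penalized quantile regressions attain both boundaries without recovering either support.

# Appendix A Proofs of the Main Results

When analyzing a fold, we condition on all earlier folds.

Let $F_1(y|x)=\sup\{\tau:x'b_0(\tau)\le y\}$ and $F_2(y|x)=\sup\{v:x'\gamma_0(v)\le y\}$, with $\sup\emptyset=0$. Take $(\theta,F)=(b_0,F_1)$ or $(\gamma_0,F_2)$, and $t\in\mathcal U$ bounded away from its endpoints. For all real $z$,

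$$|z|\wedge1\lesssim\operatorname{sgn}(z)\{F(x'\theta(t)+z|x)-t\}\lesssim|z|.\tag{A.1}$$

If $K\ge2$, also

$$F(x'\theta(t)+z|x)-t=z/x'\theta^{(1)}(t)+O(z^2).\tag{A.2}$$

For small $|z|$ these follow from Assumption 3 by inversion. For other $z$ they follow from monotonicity and $0\le F\le1$.

Define the level errors

$$a_j(x)=F_1(x'\hat b(\tau_j)|x)-\tau_j,\qquad d_k(x)=F_2(x'\hat\gamma(v_k)|x)-v_k .$$

By (A.1) and Assumption 2(i), each fixed $L^q$ norm of a level error is at most a constant times the Euclidean error of its coefficient vector. When $\omega>0$, all selection thresholds are positive. Then $Z$ is unchanged if $(Y_1,Y_2)$ is replaced by $(Y_1^*,Y_2^*)$, so

$$E[Z|X]=\mathbf M(\rho_0,a(X),d(X))\quad\text{on }\{\omega>0\}.\tag{A.3}$$

### A.1 Proof of Lemma 3.1

**Lemma A.1.** *Suppose Assumption 2(i) holds, $0\le S\le1$, $|R|\le C$ and $\|\theta_*\|_0\le s$. Suppose also that for all $z\ne0$,*

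$$\operatorname{sgn}(z)\,E\big[S1\{Y\le X'\theta_*+z\}-R\,\big|\,X\big]\ge cW(X)(|z|\wedge1)-\eta(X),$$

*where $0\le W\le1$, $\eta\ge0$ and $E[WXX']\succeq cI$. If $A$ is large enough and $\sqrt s\lambda_n+\|\eta\|_{(2)}$ is small enough, then with probability at least $1-2/n$,*

$$[\mathrm{QR}(Y,S,R)-\theta_*]\lesssim\sqrt s\lambda_n+\|\eta\|_{(2)}.$$

*Proof.* See Section B.2. □

**Selection equation.** If $X'\gamma_0(v)\ge0$, censoring leaves the conditional distribution function unchanged above this quantile and can only lower it below. The lower bound in (A.1) then also holds for $Y_2$. So Lemma A.1 applies at $\bar v$ with $W=1$ and $\eta=0$.

At step $i\ge1$, let $\delta$ be the previous coefficient error and $\mathcal B=\{|X'\delta|>1/(4L)\}$. Consecutive true quantiles differ by at most $1/(4L)$. Hence $X'\gamma_0(v^{(i)})\ge0$ on $\{S=1\}\setminus\mathcal B$. This set contains $\{X'\gamma_0(v_1)>1/L\}\setminus\mathcal B$.

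Apply Lemma A.1 with $W=S1_{\mathcal B^c}$ and $\eta=1_{\mathcal B}$. Chebyshev's inequality gives $\|\eta\|_{(2)}\lesssim\|\delta\|$. Cauchy–Schwarz gives $\|E[1_{\mathcal B}XX']\|\lesssim\|\delta\|$, so the eigenvalue condition holds w.p.a.1. The number of steps is fixed, and induction proves the first claim.

Since $\Lambda$ is Lipschitz, $\|\omega-\omega_*\|_{(2)}=o_P(1)$. Assumption 2 and Cauchy–Schwarz then give, w.p.a.1,

$$E[\omega XX']\succeq cI,\qquad E\omega\wedge E\omega_*\ge c.\tag{A.4}$$

**Outcome equation.** We have

$$E\big[S_11\{Y_1\le X'b_0(\tau)+z\}\,\big|\,X\big]=\omega M\big(F_1(X'b_0(\tau)+z|X),\,v_1+d_1,\,\rho_0\big).$$

The function $M$ is nondecreasing in $\tau$, and $\partial_\tau M$ is bounded away from zero on interior compact sets. By (A.1) and (A.4), Lemma A.1 applies to $\mathrm{QR}(Y_1,S_1,R)$, for any bounded $R$, with

$$W=\omega1\{|d_1|\le c\},\qquad\eta=\big|\omega M(\tau,v_1+d_1,\rho_0)-E[R|X]\big|.\tag{A.5}$$

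For $R=\tau S_1$, (2.2) gives $\eta\lesssim|d_1|$. This proves the rate for $\hat b$.

**Copula parameter.** The estimate $\tilde\rho$ minimizes $\|\bar Z-\mathbf M(\rho)\|$, where $\bar Z=\mathbb E_n[\omega Z]/\mathbb E_n\omega$. By (A.3), $\|\bar Z-\mathbf M(\rho_0)\|=O_P(\sqrt{\bar r})$. Assumption 1(ii) and compactness give

$$|\tilde\rho-\rho_0|\lesssim\|\mathbf M(\tilde\rho)-\mathbf M(\rho_0)\|\le2\|\bar Z-\mathbf M(\rho_0)\|.\qquad\square$$

### A.2 Proof of Theorem 3.1

We first derive expansions valid for every $K$. By compactness, $H_K^+$, $T$ and $\hat\Gamma$ are bounded. Put $\vartheta(X)=(\rho_0-\tilde\rho,\xi(X)')'$ and $\mathcal R=\|\vartheta\|^2+\|\zeta\|^{K+1}$.

Expand $\mathbf M$ to first order in $\vartheta$. Then expand its value in $\zeta$ to order $K$ and its gradient to order $K-1$. Each entry depends on at most one $\zeta_l$, so no mixed powers of $\zeta$ occur:

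$$\mathbf M(\rho_0,a,d)-\mathbf M(\tilde\rho)=H_K(\tilde\rho)\begin{pmatrix}\vartheta\\(\zeta_l^m)_{l,m}\end{pmatrix}+\sum_{l}\sum_{m=1}^{K-1}\frac{\zeta_l^m}{m!}\big(\partial_{\zeta_l}^m\partial_{(\rho,\xi)}\mathbf M\big)\vartheta+O(\mathcal R).$$

We used $\|\vartheta\|\|\zeta\|^K\lesssim\mathcal R$. Taylor's theorem justifies this when the level errors are below a small constant. Otherwise it holds because all terms are bounded and $\mathcal R\ge c$. By (A.3),

$$E[T|X]=\omega\begin{pmatrix}\vartheta\\(\zeta_l^m)_{l,m}\end{pmatrix}+O(\|\vartheta\|\|\zeta\|+\mathcal R).\tag{A.6}$$

Let $\Gamma(X)=E[\hat\Gamma|X]$. By (A.6), $\Gamma\vartheta=\omega\sum_l\sum_{m<K}\zeta_l^m\Gamma_{lm}\vartheta+O(\mathcal R)$. The same expansion therefore gives

$$E[T^\circ|X]=\omega\vartheta+\Gamma\vartheta+O(\mathcal R),\qquad\|\Gamma\|\lesssim\|\vartheta\|+\|\zeta\|.\tag{A.7}$$

On $\{\omega>0\}$, $P(Z\ne Z^0|X)\lesssim\|a\|+\|d\|$. For consistent preliminary estimates, it follows that $\|T_\rho-\omega_*\varphi\|_{(2)}=o_P(1)$. Since $E[\omega_*\varphi|X]=0$, Chebyshev's inequality yields

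$$\frac{\mathbb E_0\{T_\rho-E[T_\rho|X]\}}{\mathbb E_0\omega}=\frac{\mathbb E_0[\omega_*\varphi]}{E\omega_*}+o_P(n^{-1/2}).\tag{A.8}$$

For $K=1$, (A.6) and Lemma 3.1 give $\mathbb E_0E[T_\rho|X]=(\rho_0-\tilde\rho)\mathbb E_0\omega+O_P(\bar r)$. Combine this with (A.8) and average over the relabelings. Each fold serves as $I_0$ once, which proves the expansion.

The grid cuts the square into cells of positive probability, so $\operatorname{Var}(Z^0)$ is nonsingular. Hence $\sigma_K^2$ is continuous and positive on $\Theta$. The variable $\varphi$ is bounded and independent of $X$, so the summands have variance $\Sigma_K\ge c$. Also $\hat\Sigma_K-\Sigma_K=o_P(1)$. Lyapunov's theorem completes the proof. □

### A.3 Proof of Theorem 3.2

We have $\sqrt{\bar r}\le h$ and $h^K=n^{-1/2}\le\sqrt{\underline r}$. Lemma 3.1 gives $\|\zeta\|_{(q)}=O_P(h)$ for each fixed $q$.

**Refinement.** Let $e=|\tilde\rho-\rho_0|+\max_j[\hat\theta(t_j)-\theta_0(t_j)]$. Initially $e=O_P(h)$. By (A.6), one round leaves an error $O_P(n^{-1/2}+he+h^{K+1})$ in $\tilde\rho$.

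If $s^\gamma\le s^b$, the coefficient errors in $e$ are already $O_P(\sqrt{\underline r})$. Otherwise $\zeta=d$. Expand $M(\tau,v_1+d_1,\rho_0)$ to order $K$ in $d_1$, and use (2.2) and (A.6). For $R=R_\tau$, the function in (A.5) satisfies $\eta\lesssim\|\vartheta\|\|\zeta\|+\mathcal R$. Lemma A.1 bounds the new coefficient errors by $O_P(\sqrt{\underline r}+he+h^{K+1})$.

In both cases a round replaces $e$ by $O_P(\sqrt{\underline r}+he)$. After $K$ rounds, $e=O_P(\sqrt{\underline r})$. The same coefficient rate holds at the extra levels $t_j+lh$.

**Linearization.** Let $\delta\in\mathbb R^{1+Jp}$ stack $\rho_0-\tilde\rho$ and the errors $\hat\theta(t_j)-\theta_0(t_j)$. The difference formula has bias $O(h^{K-1})$, so

$$\big\|\hat f_j-1/X'\theta_0^{(1)}(t_j)\big\|_{(4)}=O_P(\sqrt{\underline r}/h+h^{K-1})=O_P(\sqrt{\underline r}/h).$$

Using (A.2), Hölder's inequality and $\lambda_n\le\sqrt{\underline r}$, we obtain

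$$\|\vartheta-\Xi\delta\|_{(2)}=O_P(\underline r/h),\qquad\lambda\|\delta\|_1=O_P(\underline r),\qquad\|\mathcal R\|_{(1)}=O_P(\underline r+h^{K+1}).\tag{A.9}$$

**Bounds on the weights.** Let $k=\lfloor\lambda_n^{-2}\rfloor$. W.p.a.1,

$$\mathbb E_t(X'u)^2\lesssim\|u\|^2\quad\text{for all }t\text{ and all }u\text{ with }\|u\|_0\le k.\tag{A.10}$$

Indeed, for a unit vector $u$, Markov's inequality gives $P\{\sum_{i\le n}(X_i'u)^2>3L^2n\}\le2^ne^{-3n}$. Half-nets of the unit spheres of all supports of size $k\wedge p$ need at most $(5p)^k\le e^n$ points in total.

Put $z_i=\Gamma(X_i)'w_i$. Let $\mathsf w_t^2=\mathbb E_t\|w\|^2$ and $\mathsf z_t^2=\mathbb E_t\|z\|^2$. By (A.7) and the sub-Gaussian maximal inequality,

$$\mathsf z_0=O_P(h),\qquad\mathsf z_t=O_P(h\sqrt{\log n}\,\mathsf w_t).$$

Suppose $\mathsf z_t=o_P(1)$. We show that (2.3) is feasible on $I_{t+1}$ w.p.a.1 and that $\mathsf w_{t+1}=O_P(\mathsf z_t)$.

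Let $\mu=\mathbb E_t[\Xi'z]$. The weights on $I_t$ are bounded, and they depend only on earlier folds and the covariates in $I_t$. Condition on these. Hoeffding's inequality, (A.10) and a union bound give, for large $A$ and w.p.a.1,

$$\|\mathbb E_t[\Xi'\hat\Gamma'w]-\mu\|_\infty\le\lambda/2 .$$

Write $\mu=\mu_1+\mu_2$, where $\mu_1$ keeps the $k$ coordinates largest in absolute value, or all coordinates if there are fewer. By (A.10),

$$\|\mu_1\|^2=\mathbb E_t[z'\Xi\mu_1]\lesssim\mathsf z_t\|\mu_1\|.$$

Thus $\|\mu_1\|\lesssim\mathsf z_t$ and $\|\mu_2\|_\infty\le\|\mu_1\|/\sqrt k=o_P(\lambda_n)$.

By (A.4), the block-diagonal matrix $\Omega=E[\omega\Xi'\Xi]$ satisfies $\Omega\succeq cI$. On $I_{t+1}$ consider the candidate $w_i^\dagger=-\Xi(X_i)\Omega^{-1}\mu_1$, for which $E[\omega\Xi'w^\dagger]=-\mu_1$. The coordinates of $\omega\Xi'w^\dagger$ have sub-exponential norm $O(\|\mu_1\|)$. Bernstein's inequality gives

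$$\|\mathbb E_{t+1}[\omega\Xi'w^\dagger]+\mu_1\|_\infty=O_P(\lambda_n\mathsf z_t).$$

The candidate has root mean square $O_P(\mathsf z_t)$ and maximum $O_P(\mathsf z_t\sqrt{\log n})$. Starting from $\mathsf z_0=O_P(h)$, the induction keeps $\mathsf z_t=O_P(h)$, so this maximum is $o_P(1)$. The candidate is therefore feasible w.p.a.1 at each step, and the minimizer has no larger norm. We conclude that

$$\max_{t\ge1}\mathsf w_t+\max_{t\ge0}\mathsf z_t=O_P(h),\qquad\mathsf z_K=O_P\big(h^{K+1}(\log n)^{K/2}\big)=o_P(n^{-1/2}),\tag{A.11}$$

and, w.p.a.1,

$$\big\|\mathbb E_t[\Xi'z]+\mathbb E_{t+1}[\omega\Xi'w]\big\|_\infty\le2\lambda,\qquad0\le t<K.\tag{A.12}$$

**Cancellation of the bias.** By (A.7) and (A.9),

$$\sum_{t=0}^K\mathbb E_t\big[w'E(T^\circ|X)\big]=(\rho_0-\tilde\rho)\mathbb E_0\omega+\sum_{t=0}^{K-1}\big\{\mathbb E_t[z'\vartheta]+\mathbb E_{t+1}[\omega w'\vartheta]\big\}+\mathbb E_K[z'\vartheta]+O_P(\underline r+h^{K+1}).$$

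In each pair of braces, replacing $\vartheta$ by $\Xi\delta$ costs $O_P(h\cdot\underline r/h)$, by (A.9), (A.11) and Cauchy–Schwarz. By (A.12), what remains is at most $2\lambda\|\delta\|_1=O_P(\underline r)$ in absolute value. The term $\mathbb E_K[z'\vartheta]$ is $o_P(n^{-1/2})$ by (A.11), and $h^{K+1}=o(n^{-1/2})$.

For $t\ge1$, the average $\mathbb E_t[w'\{T^\circ-E(T^\circ|X)\}]$ is centered given earlier folds and the covariates in $I_t$. Its conditional variance is $O(\mathsf w_t^2/n)$, so it is $o_P(n^{-1/2})$. For $t=0$, use (A.8). Averaging over relabelings and applying the central limit argument of Section A.2 finishes the proof. □

### A.4 Proof of Theorem 3.3

We use the two-mixture bound. Suppose two mixtures of sample distributions have copula parameters $2\Delta$ apart and total variation distance at most $1/2$. Then every estimator errs by at least $\Delta$ with probability at least $1/4$ under some component.

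Let $P_X$ be the law of an intercept and $p-1$ independent standard normals. Fix $\rho_*\neq0$ in the interior of $\Theta$.

If $r\le n^{-1/2}$, take $Y_1^*=U$ and $Y_2^*=1+V$, with parameters $\rho_*$ and $\rho_*+cn^{-1/2}$. In both cases (a) and (b), the squared Hellinger distance per observation is $O(c^2/n)$. A small $c$ gives the result.

Assume from now on that $r>n^{-1/2}$. For large $n$, this implies $s\ge n^{1/4}/2$ and $n\le p^3$. Put $\epsilon^2=c_1r$ for a small constant $c_1$.

**Hiding the active controls.** Let $W\sim N(0,I_{s'})$ with $s'\le s-1$. Let $q(y|W)$ be a conditional density for the latent outcomes, with marginal $\bar q$. For a set $\mathcal O$ of coordinates, let $W^{\mathcal O}$ share those coordinates with $W$ and have the others redrawn independently. Suppose that for every $\mathcal O$,

$$\int\frac{E[q(y|W)q(y|W^{\mathcal O})]}{\bar q(y)}\,dy\le1+C\epsilon^2|\mathcal O|/s.\tag{A.13}$$

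Form $s'$ disjoint groups of $g=\lfloor(p-1)/s'\rfloor$ nonconstant controls. The prior selects one control uniformly from each group to serve as the corresponding coordinate of $W$. Two independent selections overlap in a Binomial$(s',1/g)$ number of coordinates. Relative to $(P_X\otimes\bar q)^n$, the mixture therefore satisfies

$$1+\chi^2\le\big(1+e^{Cn\epsilon^2/s}/g\big)^{s}\le\exp\{2s^2(pn)^{Cc_1}/p\}\to1.\tag{A.14}$$

The limit holds for small $c_1$, because $s^2/p\le p^{-\nu/(2+\nu)}$ and $pn\le p^4$.

To place each component in $\mathcal P_n(K)$, we will condition its design on an event $\mathcal E$ with $P(\mathcal E^c)\le Ce^{-c/\epsilon^2}$. This changes the sample distribution by at most $nP(\mathcal E^c)\to0$ in total variation. For large $L$ it preserves the sub-Gaussian bound and keeps the eigenvalues of $E[XX']$ near one.

**Case (b).** Let $s'=s-1$, $\bar W=\sum_jW_j/\sqrt{s'}$ and $\sigma=\sqrt{1-\epsilon^2}$. Start from the model

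$$Y_1^*=c_0+\Phi^{-1}(U),\qquad Y_2^*=c_0+\Phi^{-1}(V),$$

with parameter $\rho_*$, where $\Phi$ is the standard normal distribution function. For the alternative, multiply the normal error of the denser equation by $\sigma$, add $\epsilon\bar W$ to that equation, and use the parameter $\rho_*/\sigma$. Then $\bar q$ is exactly the outcome law of the starting model.

The squared multiple correlation of $\bar W$ with the outcomes is $\varkappa^2=\epsilon^2/(1-\rho_*^2)$. By Mehler's formula, the left side of (A.13) equals $\sum_{m\ge0}(\varkappa^2|\mathcal O|/s')^m$, so (A.13) holds. With $\mathcal E=\{|\epsilon\bar W|\le1\}$ and $c_0$ large, all these models belong to $\mathcal P_n(K)$. The parameters differ by at least $|\rho_*|\epsilon^2/2$, and (A.14) proves (b).

**Case (a).** We perturb both quantile functions by random functions. Their cross-covariance is chosen to offset a change in $\rho$. Fix an even integer $N\ge\max\{K,1/\nu\}$, and let $\|\cdot\|_*$ be the norm of $C^{N+2}[0,1]$.

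*A density expansion.* Let $f,g$ vanish at 0 and 1, with $\|f\|_*,\|g\|_*\le1/2$. The density of $(U+f(U),V+g(V))$ is

$$q_{\rho,f,g}\big(u+f(u),v+g(v)\big)=\frac{c_\rho(u,v)}{(1+f'(u))(1+g'(v))}.$$

On $[0,1]^2$ it is bounded away from zero. At each fixed point it is Lipschitz in $(f,g)$, with a uniform constant. Moreover, uniformly on the square,

$$q_{\rho,f,g}=\sum_{i+j\le N}\frac{(-1)^{i+j}}{i!\,j!}\,\partial_u^i\partial_v^j\{f(u)^ig(v)^jc_\rho\}+O\big((\|f\|_*+\|g\|_*)^{N+1}\big).\tag{A.15}$$

To see this, rescale so that the larger norm is $1/2$. The inverse function theorem shows that $t\mapsto q_{\rho,tf,tg}$ has $N+1$ uniformly bounded derivatives on $[0,1]$. Its Taylor coefficients are identified by expanding $E\psi(U+tf(U),V+tg(V))$ for smooth $\psi$ supported in the open square, and integrating by parts.

*Matching to order $N$.* Put $\chi(u)=u(1-u)$. Let $\pi_{ij}(\kappa)$ be the polynomial giving the $(i,j)$ moment of two standard normals with correlation $\kappa$. It vanishes for odd $i+j$, is constant if $ij=0$, and satisfies $\pi_{11}(\kappa)=\kappa$. For a smooth function $\kappa(u,v)$, define

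$$\mathcal Q(\rho,\kappa)=\sum_{i+j\le N}\frac{(-\epsilon)^{i+j}}{i!\,j!}\,\partial_u^i\partial_v^j\{\chi(u)^i\chi(v)^j\pi_{ij}(\kappa)c_\rho\}.$$

Its two margins do not depend on $(\rho,\kappa)$. Indeed, integration over $v$ annihilates every term with $j\ge1$, since $\chi^j$ vanishes to order $j$ at both endpoints. For $j=0$, use $\int c_\rho\,dv=1$. The other margin is symmetric.

For a constant $\alpha>0$, put $\rho_1=\rho_*+\alpha\epsilon^2$. We construct $\kappa=\sum_{l=0}^{N/2-1}\epsilon^{2l}\kappa_l$, with smooth $\kappa_l$ independent of $\epsilon$, such that

$$\mathcal Q(\rho_1,\kappa)-\mathcal Q(\rho_*,0)=O(\epsilon^{N+2}).\tag{A.16}$$

The difference is smooth in $\epsilon^2$, vanishes at $\epsilon=0$, and has zero margins. Its coefficient of $\epsilon^{2l+2}$ is

$$\partial_u\partial_v\{\chi(u)\chi(v)\kappa_lc_{\rho_*}\}+D_l ,$$

where $D_l$ is smooth, has zero margins, and is determined by $\alpha,\kappa_0,\dots,\kappa_{l-1}$. The primitive $\int_0^u\!\int_0^vD_l$ vanishes on all four sides of the square. By Hadamard's lemma,

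$$\kappa_l(u,v)=-\frac{\int_0^u\!\int_0^vD_l}{\chi(u)\chi(v)c_{\rho_*}(u,v)}$$

is smooth on the closed square. This choice cancels the coefficient, and induction proves (A.16). Since $D_0=\alpha\,\partial_\rho c_{\rho_*}$, the function $\kappa_0/\alpha$ does not depend on $\alpha$.

*Realization by sparse coefficients.* Extend $\kappa_0/\alpha$ and the other $\kappa_l$ to real smooth functions of period 2 in each argument. Write

$$\kappa(u,v)=\sum_{k\in\mathbb Z^2}\hat\kappa_ke^{\mathrm i\pi(k_1u-k_2v)}.$$

The coefficients decay faster than every power of $\|k\|$. For $\|k\|\le s^{1/8}$, take $o_k\propto(1+\|k\|)^{-N-5}$ with $\sum o_k^2=1$, and put $\varrho_k=\hat\kappa_k/o_k^2$. If $\alpha$ is a small constant and $n$ is large, then $|\varrho_k|\le1$ for all these $k$.

Let $z_k,\tilde z_k$ be complex variables whose real and imaginary parts are independent standard normals. Summing over $\|k\|\le s^{1/8}$, define

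$$f(u)=\epsilon\chi(u)\sum_ko_k\operatorname{Re}\big(z_ke^{\mathrm i\pi k_1u}\big),$$

$$g(v)=\epsilon\chi(v)\sum_ko_k\operatorname{Re}\Big\{\big(\bar\varrho_kz_k+\sqrt{1-|\varrho_k|^2}\,\tilde z_k\big)e^{\mathrm i\pi k_2v}\Big\}.$$

Their variances are $\epsilon^2\chi(u)^2$ and $\epsilon^2\chi(v)^2$. Their covariance is $\epsilon^2\chi(u)\chi(v)\kappa^{(n)}(u,v)$, where $\kappa^{(n)}$ is the partial Fourier sum. Since $s\ge n^{1/4}/2$, we have $\kappa^{(n)}-\kappa=o(n^{-1/2})$ in $C^N$. Also

$$\|f\|_*+\|g\|_*\lesssim\epsilon\sum_k(1+\|k\|)^{-3}(|z_k|+|\tilde z_k|),$$

so this sum of norms has sub-Gaussian norm $O(\epsilon)$. Hence $\mathcal E=\{\|f\|_*\vee\|g\|_*\le1/2\}$ has the required probability.

Represent each of the four real normals attached to $k$ as the normalized sum of its own $\lfloor c_2s(1+\|k\|)^{-4}\rfloor$ coordinates of $W$. For small $c_2$ and large $n$, these blocks are nonempty and use at most $s-1$ coordinates. Then $f$ and $g$ are linear in $W$, and the coefficient function of each coordinate has $\|\cdot\|_*$ norm $O(\epsilon/\sqrt s)$.

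With the design conditioned on $\mathcal E$, the model

$$Y_1^*=U+f(U),\qquad Y_2^*=1+V+g(V)$$

belongs to $\mathcal P_n(K)$ for large $L$. Its quantiles are linear in $s$ or fewer regressors, have slope at least $1/2$ in the ranks, and have bounded derivatives. Also $Y_2^*\ge1$.

*Indistinguishability.* Under the unconditioned design, let $q(y|W)$ be $q_{\rho,f,g}(y)$, with $f$ replaced by $f/\max\{1,2\|f\|_*\}$ and likewise for $g$. We ignore the constant shift in $Y_2^*$. This replacement is 2-Lipschitz and changes nothing on $\mathcal E$. So $q(y|W)$ is $O(\epsilon/\sqrt s)$-Lipschitz in each coordinate of $W$. The Gaussian Poincaré inequality gives

$$E[q(y|W)q(y|W^{\mathcal O})]-\bar q(y)^2=\operatorname{Var}\big(E[q(y|W)\mid W_j,\ j\in\mathcal O]\big)\lesssim\epsilon^2|\mathcal O|/s.$$

As $\bar q\ge c$, (A.13) holds.

Now take expectations in (A.15). Undoing the replacement in its polynomial part costs $O((\|f\|_*+\|g\|_*)^{N+1})$, because it matters only when a norm exceeds $1/2$. Thus

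$$\bar q=\mathcal Q(\rho,\kappa^{(n)})+O(\epsilon^{N+1})=\mathcal Q(\rho,\kappa)+o(n^{-1/2}),$$

where we used $\epsilon^2\le n^{-\nu}$ and $N\ge1/\nu$.

Carry out this construction once with $(\rho_1,\kappa)$ and once with $(\rho_*,0)$. By (A.16), the two marginal densities differ uniformly by $o(n^{-1/2})$. Both are bounded away from zero, so their $n$-fold products have total variation distance $o(1)$. By (A.14), the same is true of the two mixtures. Their copula parameters differ by $\alpha c_1r$, which proves (a). □

# Appendix B Proofs of Lemmas

### B.1 Proof of Lemma 2.1

**Part (a).** Consider a vanishing linear combination of the columns of $H_1$. By (2.2), the entries with $j=0$ force the coefficients of $\partial_{d_k}\mathbf M$ to vanish. The entries with $k=1$ then do the same for $\partial_{a_j}\mathbf M$. Finally, $\partial_\rho\mathbf M\ne0$.

**Part (b).** Both families are smooth with positive densities. It suffices to show that $\partial_\rho M(\tau,v,\rho)<0$ for $0<\tau<1$ and $v_1<v<1$.

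For the Gaussian family, let $B(u,v,\rho)=u-C_\rho(u,v)$. Implicit differentiation gives

$$\partial_\rho M=B_u(u,v)\Big\{\frac{B_\rho}{B_u}(u,v)-\frac{B_\rho}{B_u}(u,v_1)\Big\}.$$

Put $z=\{\Phi^{-1}(v)-\rho\Phi^{-1}(u)\}/\sqrt{1-\rho^2}$, and let $\phi=\Phi'$. Then $B_u=1-\Phi(z)$. Plackett's identity gives $B_\rho=-\phi(\Phi^{-1}(u))\phi(z)/\sqrt{1-\rho^2}$. The normal hazard rate is strictly increasing, so the expression in braces is negative.

For the Frank family, direct substitution gives $u-C_\rho(u,v)=C_{-\rho}(u,1-v)$. Dividing the defining equation at $v$ by that at $v_1$ yields

$$M(\tau,v,\rho)=(1-v_1)\,C_t(\tau,w),\qquad t=-\rho(1-v_1),\quad w=\frac{1-v}{1-v_1}.\tag{B.1}$$

The formula extends analytically across $w=1$. We need $\partial_tC_t>0$ on the open square.

Let $\psi(x)=\log\int_0^xe^{-ty}dy$, so that $\psi(C_t)+\psi(1)=\psi(\tau)+\psi(w)$. Let $\mu(x)=-\partial_t\psi(x)$, the mean of the density proportional to $e^{-ty}$ on $[0,x]$. Differentiating in $t$ gives

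$$\psi'(C_t)\,\partial_tC_t=\mu(C_t)+\mu(1)-\mu(\tau)-\mu(w).$$

We have $d\mu/d\psi=x-\mu(x)$. This is the mean of the density proportional to $e^{ty}$ on $[0,x]$, so it increases strictly in $x$. Thus $\mu$ is strictly convex in $\psi$. Since $C_t<\tau,w<1$, the right side is positive. The argument includes $t=0$.

**Part (c).** By (B.1), we may work with the table $C_t(\tau_j,w_k)$, where $t\ne0$. Put

$$x=1-e^{-t\tau},\qquad y=1-e^{-tw},\qquad g=1-e^{-t},\qquad q=\frac{xy}{g-xy}\neq0.$$

Then $C_t=t^{-1}\log(1+q)$, and

$$\partial_x^mC_t=\frac{(m-1)!}{t}\frac{q^m}{x^m},\qquad\partial_y^mC_t=\frac{(m-1)!}{t}\frac{q^m}{y^m},$$

$$\partial_tC_t=-\frac{\log(1+q)}{t^2}+\frac qt\big(\partial_t\log|x/g|+\partial_t\log|y|\big).$$

Derivatives in $\tau$ and in $x$ are related by an invertible triangular transformation, as are those in $w$ and $y$. A linear relation among the columns of $H_K$ therefore takes the form

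$$\kappa\log(1+q_{jk})+P_j(q_{jk})+Q_k(q_{jk})=0\quad\text{for all }j,k.\tag{B.2}$$

Here $\kappa$ is a nonzero multiple of the coefficient of $\partial_\rho\mathbf M$. The polynomials $P_j,Q_k$ have no constant term, and $P_0=0$. One family is linear and the other has degree at most $K$. It suffices to show that $\kappa$ and all the polynomials vanish.

Suppose $P_j(q)=\alpha_jq$. Let $z_k=g/y_k$, and define

$$\Psi_k(x)=(z_k-x)\Big\{-\kappa\log\Big(1-\frac x{z_k}\Big)+Q_k\Big(\frac x{z_k-x}\Big)\Big\}.$$

Multiplying (B.2) by $x_j/q_{jk}$ gives $\Psi_k(x_j)=-\alpha_jx_j$. For $k\ne k'$, the function $\Psi_k-\Psi_{k'}$ thus has at least $J$ zeros in an interval on which it is smooth. By Rolle's theorem, its second derivative has at least $J-2\ge2K+2$ zeros.

Write $Q_k(x/(z_k-x))=\sum_{m=0}^K\pi_{km}(z_k-x)^{-m}$. Then

$$\Psi_k''(x)=-\frac{\kappa}{z_k-x}+\sum_{m=2}^K\frac{m(m-1)\pi_{km}}{(z_k-x)^{m+1}}.$$

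The rational function $\Psi_k''-\Psi_{k'}''$ has a numerator of degree at most $2K+1$, so it is identically zero. Since $z_k\ne z_{k'}$, uniqueness of partial fractions gives $\kappa=0$ and $\pi_{km}=0$ for $m\ge2$. Hence every $Q_k$ is linear.

If instead the $Q_k$ are the linear family, interchange $x$ and $y$. The same argument gives $\kappa=0$ and shows that every $P_j$ is linear.

In both cases $P_j(q)=\alpha_jq$ and $Q_k(q)=\beta_kq$, so (B.2) reduces to $\alpha_j+\beta_k=0$. Because $\alpha_0=0$, all coefficients vanish. □

### B.2 Proof of Lemma A.1

We use convex localization, as in van de Geer (2008). Let $\ell_\delta$ be the loss at $\theta_*+\delta$ minus the loss at $\theta_*$. Integrate the assumed inequality from $0$ to $X'\delta$, using $|z|\wedge1\ge|z|-z^2$. For $\|\delta\|$ below a small constant,

$$E\ell_\delta\ge cE\Big[W\Big\{\frac{(X'\delta)^2}2-\frac{|X'\delta|^3}3\Big\}\Big]-E[\eta|X'\delta|]\ge c'\|\delta\|^2-C\|\eta\|_{(2)}\|\delta\| .$$

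Put $t=A_1(\sqrt s\lambda+\|\eta\|_{(2)})$ and $\mathcal N=\{\delta:\|\delta\|^2+\lambda\|\delta\|_1\le t^2\}$. Let $\mathcal Z=\sup_{\mathcal N}|(\mathbb E_n-E)\ell_\delta|$.

We use the contraction inequality of Ledoux and Talagrand (1991, Theorem 4.12). For independent signs $\varepsilon_i$, contractions $\phi_i$ vanishing at zero, a bounded set $\mathcal T$ and a convex increasing $\Psi$, it states that

$$E\Psi\Big(\tfrac12\sup_{u\in\mathcal T}\Big|\sum_i\varepsilon_i\phi_i(u_i)\Big|\Big)\le E\Psi\Big(\sup_{u\in\mathcal T}\Big|\sum_i\varepsilon_iu_i\Big|\Big).$$

The loss difference is Lipschitz in $X'\delta$, and $\|\delta\|_1\le t^2/\lambda$ on $\mathcal N$. Symmetrization, contraction and Assumption 2(i) give, for $x>0$,

$$Ee^{x\mathcal Z}\le E\exp\big\{Cx(t^2/\lambda)\|\mathbb E_n\varepsilon X\|_\infty\big\}\le2p\exp\{C'x^2t^4/(n\lambda^2)\}.$$

Hence $\mathcal Z\le Ct^2/A$ with probability at least $1-2/n$, where $C$ does not depend on $A$ or $A_1$.

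Also $\|\theta_*+\delta\|_1-\|\theta_*\|_1\ge\|\delta\|_1-2\sqrt s\|\delta\|$. On the boundary of $\mathcal N$, the penalized objective therefore exceeds its value at $\theta_*$ by at least

$$(c'\wedge1)t^2-Ct^2/A-Ct^2/A_1 .$$

This is positive when $A$ and $A_1$ are large. By convexity, a minimizer exists and every minimizer lies in $\theta_*+\mathcal N$. Since $\lambda\ge\lambda_n$, its error satisfies $[\delta]\le t$. □
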